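# BALANCED NESTED INTERLEAVING: CONSTANT-GAP PLANNING AND LEARNING FOR RECOVERING REWARDS WITH RANKED SLOTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positions in a feed, like workers that refresh an agent's memories, are seldom interchangeable. We study a recovering-reward bandit in which each round matches some of $n$ arms to $K$ slots. A pull's mean reward depends on its slot and is nondecreasing in the arm's waiting time. For identical slots, recent work bounds the long-run loss to the renewal upper bound by $L$, the largest reward of one pull. We show that the total loss stays $O(L)$ when all $K$ slots have different, arbitrary position weights. More generally, it stays $O(L)$ whenever rewards depend on the slot through one attribute in $[0,1]$, with first two derivatives bounded by $L$. Our planner runs in randomized polynomial time. Its constant is large, but independent of $n$, $K$, and the recovery horizon. With two attributes, or with only Lipschitz dependence on one, some instances force every policy to lose a power of $K$. The same is true of purely periodic policies under position weights. For known position weights and unknown recovery curves, we obtain $\widetilde O(nL\sqrt T)$ regret against the constant-gap benchmark.

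## 1 INTRODUCTION

Many actions become more valuable after a rest. A product regains its appeal when it has not been promoted recently, and a stored memory is more worth refreshing once new information has accumulated. Recovering-reward bandits capture this effect by letting an arm's mean reward grow with the time since its last pull (Kleinberg & Immorlica, 2018; Simchi-Levi et al., 2025).

The standard model offers $K$ identical slots per round, but its applications usually do not. The top of a newsfeed receives more attention than the bottom. The audience of a live promotion changes during the session. Memory updates may be handled by language models of different strengths. A planner must then decide both when to pull an arm and which slot to give it.

For identical slots, purely periodic policies and Randomize-Then-Interleave earn a $1-O(1/\sqrt K)$ fraction of the renewal upper bound (Simchi-Levi et al., 2025; Papadigenopoulos et al., 2022). Anonymous (2027) introduced Multiscale Buffered Interleaving (MBI), which loses at most one pull's reward per round for the whole system. That result uses pooling: there is one capacity constraint, and any request can fill any vacancy. With distinct slots there are $K$ constraints of capacity one. Running MBI on each class of equal slots then pays its loss bound up to $K$ times.

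Can the whole system still lose only a constant when no two slots are alike?

### 1.1 Contributions

1. **A constant gap for $K$ distinct slots.** We introduce Balanced Nested Interleaving (BNI). Its long-run loss to the renewal upper bound is $O(L)$ whenever rewards are smooth in one slot attribute (Theorem 1). This includes every choice of position weights, and it allows each arm to prefer a different slot. The order is optimal.
2. **The limits of a constant gap.** With two smooth attributes, or one Lipschitz attribute, the gap between the upper bound and the best policy can grow polynomially in $K$ (Theorem 2). Among smooth models, a uniform constant gap therefore holds for one attribute and fails for two or more. Purely periodic policies can suffer a polynomial loss already under position weights (Theorem 3).
3. **Learning with ranked slots.** For known position weights and unknown curves, an optimistic version of BNI has $\widetilde O(nL\sqrt T)$ regret against the same benchmark (Theorem 4). The bound does not depend on the smallest weight.

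### 1.2 Literature Review

**Recovering rewards and ranked slots.** The closest work is Anonymous (2027). We take from it the grouping of periods by scale, time buffers, integer quotas, the deletion of early requests, and the blockwise learning analysis. Serving periodic requests in their original order goes back at least to Kleinberg & Immorlica (2018). Papadigenopoulos & Caramanis (2021) obtain constant-factor guarantees for blocking arms under matroid constraints. Position weights are standard in ranking (Craswell et al., 2008) and in bandits without recovery (Lagrée et al., 2016).

**Scheduling and discrepancy.** Constant total gaps for weakly coupled systems are known in regimes where budgets grow with the population (Brown & Zhang, 2025; Hong et al., 2026). Here the number of budgets grows and each stays equal to one. Fetik (2026) adjusts the phases of periodic visits to cancel counting errors in one-channel scheduling with deadlines. We choose phases for a similar purpose, but need minimum waits and control of many sets of arms at once.

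Our tool is the Gram–Schmidt walk (Bansal et al., 2018), with identity coordinates appended as in Harshaw et al. (2024). We also use iterated rounding (Beck & Fiala, 1981) and matching through nested cells, in the spirit of Ajtai et al. (1984).

## 2 MODEL

There are $n$ arms and $K\le n$ slots. Each round, a policy chooses a matching between arms and slots and pulls the matched arms. The *wait* of an arm is the number of rounds since its last pull. Initial waits are arbitrary.

Pulling arm $i$ at wait $d$ in slot $k$ gives a reward in $[0,L]$. Given the past and the chosen matching, its mean is $R_i(d,k)$, which is nondecreasing in $d$. We assume neither concavity in $d$ nor a finite recovery time. Let $S_T$ be the total reward in $T$ rounds, and let
$$\mathrm{OPT}(R)=\sup_{\text{policies}}\ \liminf_{T\to\infty}\mathbb E S_T/T .$$

An instance is **smooth in $m$ attributes** if the slots have known attributes $\gamma_1,\dots,\gamma_K\in[0,1]^m$ with the following property. For all $i,d,k$ there is a slope $\sigma$ with $\|\sigma\|\le L$ such that
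$$R_i(d,l)\ge R_i(d,k)+\langle\sigma,\gamma_l-\gamma_k\rangle-\tfrac L2\|\gamma_l-\gamma_k\|^2\qquad(l\in[K]).\tag{1}$$

By Taylor's theorem, (1) holds with $m=1$ whenever $R_i(d,k)=F_{i,d}(\gamma_k)$ and $|F_{i,d}'|,|F_{i,d}''|\le L$ on $[0,1]$. The functions $F_{i,d}$ need not be monotone or related across arms.

The main example is the **position-based model**
$$R_i(d,k)=\gamma_k f_i(d),\tag{2}$$
with arbitrary weights $\gamma_k\in[0,1]$ and nondecreasing curves $f_i$ with values in $[0,L]$. Identical slots are the case $\gamma_k\equiv1$.

## 3 OFFLINE PLANNING WITH DISTINCT SLOTS

### 3.1 Planning with BNI

Let $x_{ipk}$ be the share of arm $i$'s time spent in waits of length $p$ that end in slot $k$. The renewal upper bound has one capacity constraint per slot:
$$\mathrm{UB}(R)=\sup_{x\ge0}\Big\{\sum_{i,p,k}\frac{R_i(p,k)}{p}x_{ipk}\ :\ \sum_{p,k}x_{ipk}\le1\ \ \forall i,\quad\sum_{i,p}\frac{x_{ipk}}p\le1\ \ \forall k\Big\}.\tag{3}$$
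BNI turns a solution into a calendar in four steps.

**Step 1. Nested cells.** The LP solution determines nested partitions of the slots. Level $j$ has $O(2^j)$ cells. Moving a request within one of them costs $O(4^{-j}L)$, net of the slots' dual prices. Each active arm receives one period and one home slot.

**Step 2. Groups and quotas.** Arms with periods in $[P,2P)$ are split into $O(P^{3/5})$ groups according to their homes. Within a group, $p$ arms of period $p$ form a round-robin cycle. The leftover arms share integer quotas, rounded jointly across all groups and levels.

**Step 3. Balanced offsets.** Each leftover arm makes runs of about $P^{2/3}$ evenly spaced requests. Vector balancing chooses the offset of each run so that the group's cumulative request count stays nearly linear. Requests then fill the quotas in order, and any that come too early are deleted.

**Step 4. Matching.** In each round, requests are matched to slots within the finest cells first, and then within successively coarser cells.

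### 3.2 Planning guarantees

Table 1 summarizes the results.

*Table 1: Worst-case long-run loss to $\mathrm{UB}(R)$. The polynomial lower bounds hold for infinitely many $K$.*

| Slots | Policies | Loss | Reference |
|---|---|---|---|
| Identical | All | Between $5L/36$ and $L$ | Anonymous (2027) |
| Position-based, or smooth in one attribute | All | $\Theta(L)$ | Theorem 1 and the first row |
| Smooth in two attributes | All | $\Omega(LK^{1/212})$ | Theorem 2 |
| Lipschitz in one attribute | All | $\Omega(LK^{1/212})$ | Theorem 2 |
| Position-based | Purely periodic | $\Omega(LK^{1/5}/\log K)$ | Theorem 3 |

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every instance that is smooth in one attribute, all initial waits, and every $h\ge1$, BNI returns a random feasible calendar of $h$ rounds with expected reward at least*
$$h\{\mathrm{UB}(R)-CL\}-3nL.\tag{4}$$
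*Consequently, $\mathrm{UB}(R)-CL\le\mathrm{OPT}(R)\le\mathrm{UB}(R)$. For rational data, the running time is polynomial in $h$ and in the encoding length of $L$, the attributes, and the rewards at waits $d\le n$.*

*Proof sketch.* Set $L=1$, ignore logarithms, and split the arms with periods near $P$ into $m$ groups. The quotas keep the counts in coarse cells nearly constant. Counts in finer cells fluctuate by about $\sqrt P$, which costs about $\sqrt P/m$ in mismatches.

Each group also pays for following its quota. With independent phases, a buffer must absorb a counting error of order $\sqrt P$, at a cost of $P^{-1/2}$ per group. The total $\sqrt P/m+m/\sqrt P$ does not decay with $P$ for any choice of $m$. Balanced offsets reduce the counting error to $P^{1/3}$ and the cost per group to $P^{-2/3}$. Taking $m=P^{3/5}$ gives
$$\sqrt P/m+mP^{-2/3}=P^{-1/10}+P^{-1/15},$$
which is summable over dyadic $P$. Appendix A gives the full proof.

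The resulting constant $C$ is very large, so for identical slots MBI has the better numerical bound. The next theorem shows that the restrictions on dimension and curvature cannot be dropped.

**Theorem 2.** *For infinitely many $K$, each of the following classes contains an instance with $\mathrm{UB}(R)-\mathrm{OPT}(R)\ge LK^{1/212}/52$:*

*(a) instances that are smooth in two attributes;*

*(b) instances with $\gamma_k\in[0,1]$ and $|R_i(d,k)-R_i(d,l)|\le L|\gamma_k-\gamma_l|$.*

Call a policy *purely periodic* if each arm is either never pulled or pulled exactly on one residue class of rounds. Its slot may change from pull to pull.

**Theorem 3.** *There is an absolute $c>0$ such that, for infinitely many $K$, some position-based instance limits every purely periodic policy to long-run reward at most $\mathrm{UB}(R)-cLK^{1/5}/\log K$.*

## 4 ONLINE LEARNING

Consider model (2) with known weights and unknown curves $f_i$. The learner observes the reward of each pull.

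### 4.1 Learning with BNI

The policy BNI-UCB restarts on epochs of lengths $T=1,2,4,\dots$. Within an epoch it uses blocks of $h=\lceil\sqrt T\rceil$ rounds and sets $\beta=\log(4nT^3)$.

**Step 1. Optimistic curves.** For arm $i$ and wait $d$, let $W$ be the total position weight of the recorded pulls and $X$ their total reward. Put $u_i(d)=\min\{L,\ X/W+3L\sqrt{\beta/W}\}$ if $W\ge\beta$, and $u_i(d)=L$ otherwise. Let $U_i(d)=\min_{d'\ge d}u_i(d')$.

**Step 2. Execution.** Run one BNI calendar for the rewards $\gamma_kU_i(d)$, stopping early if the epoch ends.

**Step 3. Recording.** Record every pull of the block except each arm's first.

### 4.2 Learning guarantees

**Theorem 4.** *In the position-based model with known weights, BNI-UCB satisfies, for every $T\ge1$,*
$$\frac{\mathbb ES_T}{T}\ge\mathrm{UB}(R)-CL-O\Big(\frac{nL\log(2nT)}{\sqrt T}\Big),$$
*where $C$ is the constant of Theorem 1.*

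Up to logarithms, the learning term equals the one that Anonymous (2027) obtains for identical slots.

## 5 CONCLUSION

A constant system-wide planning loss does not require interchangeable slots. It holds for arbitrary position weights and for smooth dependence on one attribute, and it fails for two attributes. We have not obtained a small value of $C$, sharp exponents in the lower bounds, or a learning guarantee for unknown weights.

## A PROOF OF THEOREM 1

In all appendices we scale rewards so that $L=1$. Implied constants are absolute.

Fix any calendar of $h$ rounds. Let $N_{ipk}$ count the pulls of arm $i$ at wait $p$ in slot $k$, omitting the arm's first pull. Then $x_{ipk}=pN_{ipk}/h$ is feasible in (3). The calendar's mean reward is therefore at most $h\,\mathrm{UB}+n$, which gives $\mathrm{OPT}\le\mathrm{UB}$.

### A.1 Prices and nested cells

Restrict (3) to $p\le n$. This lowers its value by at most one, because each arm earns at most $1/n$ from longer periods. Add $K$ dummy arms with zero reward. Take an optimum for the real arms, and let the $k$th dummy fill the slack of slot $k$ at period one. The result is an optimal solution $x$ in which every slot constraint is tight. Pulling a dummy will mean leaving its slot empty.

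Let $\nu_i,\pi_k\ge0$ be optimal dual variables, so that
$$\sum_i\nu_i+\sum_k\pi_k\ge\mathrm{UB}-1.\tag{A.1}$$
An *option* is a triple $o=(i,p,k)$ with $x_{ipk}>0$, and $k$ is its *home*. Its reduced cost in slot $l$ is
$$c_o(l)=p\nu_i+\pi_l-R_i(p,l)\ge0 .$$
Complementary slackness gives $c_o(k)=0$, and gives $\nu_i=0$ whenever arm $i$ has a positive idle share. Every slot is the home of some option. Hence $\pi_k\le1$ for all slots and $p\nu_i\le1$ for all options.

Number the slots in nondecreasing order of $\gamma_k$.

**Lemma A.1 (Nested cells).** *There are partitions $\mathcal P_0=\{[K]\},\mathcal P_1,\dots$ of the slots into intervals, each refining the previous one, with $|\mathcal P_j|\le8\cdot2^j$. If slot $l$ and the home of $o$ lie in one cell of $\mathcal P_j$, then $c_o(l)\le3\cdot4^{-j}$.*

*Proof.* For $o=(i,p,k)$, let $\sigma_o$ be a slope satisfying (1). It can be found by solving linear inequalities in one variable. Put $u_o=\sigma_o+\gamma_k\in[-1,2]$.

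Let $o'=(i',p',l)$ be any option. The dual variables cancel in the following sum, and (1) gives
$$\begin{aligned}0\le c_o(l)+c_{o'}(k)&=R_i(p,k)-R_i(p,l)+R_{i'}(p',l)-R_{i'}(p',k)\\&\le(\gamma_l-\gamma_k)(u_{o'}-u_o).\end{aligned}\tag{A.2}$$
This proves the claim for $j=0$. It also shows that $\gamma_k<\gamma_l$ implies $u_o\le u_{o'}$.

Let $u_k^-$ and $u_k^+$ be the least and greatest $u_o$ among options whose home has attribute $\gamma_k$. For $j\ge1$, partition the slots by the value of
$$\big(\lfloor2^j\gamma_k\rfloor,\ \lfloor2^ju_k^-\rfloor,\ \lfloor2^ju_k^+\rfloor\big).$$
These partitions are nested. Each coordinate is nondecreasing in $k$, so the cells are intervals and there are at most $7\cdot2^j+1$ of them.

Suppose $k$ and $l$ share a cell. If $\gamma_k=\gamma_l$, the right side of (A.2) vanishes. Otherwise, say $\gamma_k<\gamma_l$. Then $u_k^-\le u_k^+\le u_l^-\le u_l^+$, and equality of the triples puts all four numbers in one interval of length $2^{-j}$. Thus (A.2) bounds both reduced costs by $4^{-j}$. □

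Put $J=\lceil\log_2n\rceil$.

**Lemma A.2 (One option per arm).** *In polynomial time, each arm can be given one of its options, of period $p_i$, or left idle, so that idle arms have $\nu_i=0$ and*
$$\sum_{B\in\mathcal P_j}\big|\mu_B-|B|\big|\le2|\mathcal P_j|\quad(0\le j\le J),\qquad\text{where }\ \mu_B=\sum_{i:\ \text{home in }B}\frac1{p_i}.$$

*Proof.* Treat each positive idle share as a further variable, so that every arm's shares sum to one. For $j=J,\dots,0$, consider the nonnegative vectors on the current support whose arm sums are one and whose load on each $B\in\mathcal P_j$ is $|B|$. The current solution is such a vector. Replace it by a vertex of this polytope.

A vertex has no more positive entries than there are equations. Hence at most $|\mathcal P_j|$ arms remain fractional after stage $j$. After stage $0$, give the remaining fractional arm, if any, one of its supported choices.

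The level-$j$ loads are exact after stage $j$. Later changes affect only the arms fractional at that stage. Each has total load at most one before and after, which gives the bound. □

### A.2 Groups and quotas

*Scale $s\ge0$* consists of the periods in $[P,2P)$. Its parameters are
$$P=2^s,\qquad b=s+1,\qquad G=\lceil P^{2/3}\rceil,\qquad\eta=600\,b^2/G,\qquad j(s)=\lceil3s/5\rceil .$$
Every occupied scale has $j(s)\le s\le J$. A *group* $g=(s,B)$, with $B\in\mathcal P_{j(s)}$, consists of the arms of scale $s$ whose home is in $B$. Scale $s$ has at most $16P^{3/5}$ groups. Therefore, with $\eta$ taken at each group's scale,
$$\sum_g\eta=O\Big(\sum_{s\ge0}(s+1)^22^{-s/15}\Big)=O(1).\tag{A.3}$$

Within a group, order the arms of period $p$ by home and remove consecutive batches of $p$ arms. Each batch is a *cycle*. It makes one request per round in round-robin order, with an independent uniform shift.

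The remaining $r_p<p$ arms form *pool $p$*, and we ignore empty pools. A group has at most $P$ pools, of total rate $\lambda=\sum_pr_p/p<P$. If $\lambda\le2\eta$, discard its pools and set $\rho=0$. Otherwise call the group *retained* and set $\rho=\lambda-\eta$. In both cases $0\le\lambda-\rho\le2\eta$.

For $B\in\mathcal P_j$, let $\mathcal G(j,B)$ be the set of groups $(s,B')$ with $j(s)\ge j$ and $B'\subseteq B$.

**Lemma A.3 (Nested quotas).** *In polynomial time, one can find $z_g(t)\in\{\lfloor\rho_g\rfloor,\lceil\rho_g\rceil\}$ for $1\le t\le h$ such that, with $Q_g(t)=\sum_{t'\le t}z_g(t')$,*
$$|Q_g(t)-\rho_gt|<1,\qquad\Big|\sum_{g\in\mathcal G(j,B)}\big(z_g(t)-\rho_g\big)\Big|<1$$
*for all $g$, $t$, $j\le J$, and $B\in\mathcal P_j$.*

*Proof.* The sets $\{g\}\times[t]$ form a laminar family, as do the sets $\mathcal G(j,B)\times\{t\}$. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Chapter 41). Constrain each variable and each set sum to lie between the floor and ceiling of its value at $z_g(t)=\rho_g$. This polytope is nonempty, and any vertex is integral. □

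### A.3 Balanced offsets

Fix a retained group, so that $\lambda/2<\rho<\lambda$. Put
$$\ell_p=\frac{\lambda p}{\rho\,r_p},\qquad\delta=\frac{P\eta}{\rho}.$$
Then
$$1<\ell_p<4P,\qquad\sum_p1/\ell_p=\rho,\qquad r_p\ell_p\ge p+\delta,\qquad\delta<P.\tag{A.4}$$

Pool $p$ has *windows* $(a\ell_p,(a+1)\ell_p]$ for $a=0,1,\dots$. Divide them into consecutive *frames* of $Gr_p+1$ windows, using just enough frames to cover $(0,h+4P]$. Number the windows of a frame $0,\dots,Gr_p$, and call the last one *blank*.

A *run* consists of the $G$ nonblank windows of one frame whose numbers agree modulo $r_p$. Each blank window is also a run on its own. Run $e$ will receive an offset $y_e\in\{1,\dots,2^b\}$. Each of its windows $(a\ell_p,(a+1)\ell_p]$ then holds one *raw request*, at time $(a+y_e2^{-b})\ell_p$.

To assign arms, number those of pool $p$ modulo $r_p$. Draw a uniform residue $\xi_p$, independently across pools and of the offsets. Label window number $q$ of each frame with arm $q+\xi_p$. Blanks are labeled too, although they will be deleted.

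Successive nonblank requests of an arm are either $r_p$ windows apart with equal offsets, or $r_p+1$ windows apart. By (A.4),
$$\text{their times differ by at least }p+\delta.\tag{A.5}$$

We use the following result (Bansal et al., 2018, Theorem 1.3 of the arXiv version). *Given vectors $v_e$ of Euclidean norm at most one, a randomized polynomial-time algorithm finds signs $\varepsilon_e\in\{\pm1\}$ such that*
$$\mathbb E\exp\Big\langle\theta,\sum_e\varepsilon_ev_e\Big\rangle\le\exp(20\|\theta\|^2)\qquad\text{for all }\theta.\tag{A.6}$$
In particular, this inner product has mean zero and variance at most $40\|\theta\|^2$.

Let $M(u)$ count the group's raw requests with time at most $u$.

**Lemma A.4 (Balanced offsets).** *The offsets can be sampled in polynomial time so that:*

*(a) each $y_e$ is uniform;*

*(b) if each function $\varphi_e$ takes values in an interval of length $w_e$, then $\mathrm{Var}\sum_e\varphi_e(y_e)\le40b\sum_ew_e^2$;*

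*(c) for $0\le u\le h+P$ and $z>0$,*
$$\Pr\{|M(u)-\rho u|\ge z+2\}\le2\exp\Big(-\frac{z^2}{2400\,b^3G}\Big).$$

*Proof.* The *test intervals* are the intervals inside $(0,h+4P]$ of the forms $(0,4Pa]$ and $(a2^m,(a+1)2^m]$, where $a$ and $m$ are integers and $-s\le m\le s+1$. There are $2b$ values of $m$. If $u\le h+P$ is a multiple of $1/P$, then $(0,u]$ is a disjoint union of at most $2b+1\le3b$ test intervals. Two points of one window are less than $4P$ apart, so at most $4b+1\le5b$ test intervals separate them.

Let the vector $\chi_e(y)$ count the requests of run $e$ in each test interval under offset $y$. Then $\chi_e(y)-\chi_e(y')$ has $\ell_1$ norm at most $5bG$. A window affects an entry of this difference only if it contains an endpoint of that test interval. Every entry therefore has absolute value at most two, and
$$\|\chi_e(y)-\chi_e(y')\|^2\le10bG .$$

Choose the offsets in $b$ stages, halving every run's candidate set at each stage. Let $v_e$ be half the difference between the averages of $\chi_e$ over the two halves. Put $\Delta=\lfloor\sqrt{10bG}\rfloor$, so that $\|v_e\|\le2\Delta/3$. Apply (A.6) to the vectors $(v_e/\Delta,\ \mathbf 1_e/2)$, where $\mathbf 1_e$ is a unit vector in a new coordinate. The sign $\varepsilon_e$ selects the half that run $e$ keeps.

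Each sign is fair given the earlier stages. Thus, given those stages, $y_e$ is uniform on its current candidates. This proves (a).

For (b), one stage changes the conditional mean of $\sum_e\varphi_e(y_e)$ by $\sum_e\varepsilon_ea_e$, with $|a_e|\le w_e/2$. By (A.6) in the new coordinates, this change has conditional variance at most $40\sum_ew_e^2$. Sum over the $b$ martingale increments.

For (c), first let $u$ be a multiple of $1/P$. Then $M(u)=\langle\theta,\sum_e\chi_e(y_e)\rangle$ for some $\theta$ with $\|\theta\|^2\le3b$. One stage changes its conditional mean by $\langle\theta,\sum_e\varepsilon_ev_e\rangle$. Applying (A.6) at every stage gives, for all real $\tau$,
$$\mathbb E\,e^{\tau(M(u)-\mathbb EM(u))}\le\exp(b\cdot20\tau^2\Delta^2\cdot3b)\le\exp(600\,\tau^2b^3G).$$
Each tail at distance $z$ from the mean thus has probability at most $\exp(-z^2/(2400b^3G))$.

By (a), pool $p$ contributes $u/\ell_p$ to $\mathbb EM(u)$, up to an error in $(-2^{-b},0]$. Hence $|\mathbb EM(u)-\rho u|\le1/2$. For general $u$, monotonicity bounds $M(u)$ by its values at the two neighboring multiples of $1/P$. This adds an error of at most $\rho/P<1$. □

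### A.4 From times to rounds

Rank the group's raw requests by time, breaking ties by a fixed rule. Assign ranks $Q(t-1)+1,\dots,Q(t)$ to round $t$. Delete all blanks. Also delete a nonblank request of pool $p$ if its round is less than $p$ after that of the same arm's previous nonblank raw request. The surviving requests of that arm are then at least $p$ rounds apart.

All the required ranks exist, because (A.4) gives
$$M(h+4P)\ge\sum_p\Big\lfloor\frac{h+4P}{\ell_p}\Big\rfloor\ge\rho h,\qquad\text{and hence}\qquad M(h+4P)\ge Q(h).\tag{A.7}$$

**Lemma A.5 (Few deletions).** *In expectation, at most $3h/G$ of the group's assigned requests are deleted.*

*Proof.* A retained group has $P>2\eta\ge1200/G$. Since $P\le G^{3/2}$, this forces $G\ge8$. The $m$th blank of a pool has time greater than $mGP$. By (A.7), it is assigned only if $mGP<h+4P$, which implies $m<2h/(GP)$. So at most $2h/G$ blanks are assigned.

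Now suppose a nonblank request of pool $p$, with time $u'$ and round $t$, is deleted. Its predecessor has round at least $t-p+1$ and, by (A.5), time at most $u'-p-\delta$. There are two cases.

- If $u'>t+\delta/2$, then $M(t+\delta/2)<Q(t)<\rho t+1$.
- Otherwise the predecessor's time is at most $t-p-\delta/2$, which is therefore positive. Then $M(t-p-\delta/2)>Q(t-p)>\rho(t-p)-1$.

Such a deletion in round $t$ thus requires $|M(u)-\rho u|\ge\rho\delta/2-1$ at one of at most $P+1$ fixed points $u\in[0,h+P]$.

Since $G\le2P^{2/3}$, we have $\rho\delta/2=300b^2P/G\ge100b^2\sqrt G$. Apply Lemma A.4(c) with $z=97b^2\sqrt G$. The probability at each point is at most $2e^{-3b}\le2(2P)^{-4}$. A round holds at most $P$ of the group's raw requests. Its expected number of nonblank deletions is therefore at most $2P(P+1)(2P)^{-4}\le1/G$. □

**Lemma A.6 (Counts within a group).** *Let $S$ be a fixed set of pool arms in one group. Let $N^0_S(t)$ count the raw requests assigned to round $t$ with labels in $S$. Then*
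$$\mathbb E\Big|N_S^0(t)-\sum_{i\in S}1/p_i\Big|=O(b^2\sqrt P).$$

*Proof.* If the pools were discarded, the left side is at most $2\eta=O(b^2)$. Otherwise, let $\widetilde N$ count the raw requests with label in $S$ and time in $(t-1,t]$. Comparing the two intervals of ranks gives
$$|N^0_S(t)-\widetilde N|\le|M(t)-Q(t)|+|M(t-1)-Q(t-1)| .$$
By Lemmas A.3 and A.4(c), the right side has mean $O(b^{3/2}\sqrt G)$.

Since $\ell_p>1$, at most two windows of each pool meet $(t-1,t]$. Given the shifts $\xi_p$, Lemma A.4(b) bounds the variance of $\widetilde N$ by $160bP$. Its conditional mean is a sum of at most $P$ independent terms in $[0,2]$, one for each $\xi_p$. Thus $\mathrm{Var}\,\widetilde N=O(bP)$.

Each label is uniform in its pool and independent of the offsets. So $\mathbb E\widetilde N$ is within $1/2$ of $(\rho/\lambda)\sum_{i\in S}1/p_i$, which is within $\eta$ of $\sum_{i\in S}1/p_i$. Adding these errors proves the lemma. □

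### A.5 Matching and loss accounting

Combine all cycles and all surviving pool requests. Let $N_B(t)$ count the requests in round $t$ whose home is in $B$.

**Lemma A.7 (Imbalance at every level).** *For $0\le j\le J$,*
$$\frac1h\sum_{t=1}^h\mathbb E\sum_{B\in\mathcal P_j}|N_B(t)-\mu_B|=O\big((j+1)^22^{11j/6}\big).$$

*Proof.* By Lemma A.5 and (A.3), deletions contribute $O(1)$. It remains to bound the imbalance before deletion.

Consider together all scales with $j(s)\ge j$. Each of their groups lies inside one cell of $\mathcal P_j$, so their cycles cause no error. By Lemma A.3 and (A.3), their pools cause total error at most
$$|\mathcal P_j|+\sum_g(\lambda_g-\rho_g)=O(2^j).$$

Next fix a scale with $j(s)<j$ and a cell $B\in\mathcal P_j$. The cell meets only one group of this scale. Since $B$ is an interval, at most two cycles of each period have homes both inside and outside it. These cycles contribute independent centered Bernoulli variables of total variance at most $P/2$. Lemma A.6 handles the pools. The mean error of this scale in $B$ is therefore $O(b^2\sqrt P)$.

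Such scales have $s<5j/3$, so their errors in $B$ sum to $O((j+1)^22^{5j/6})$. Multiply by $|\mathcal P_j|\le8\cdot2^j$. □

*Completion of the proof of Theorem 1.* Put $e_j(t)=\sum_{B\in\mathcal P_j}\big|N_B(t)-|B|\big|$. Lemmas A.2 and A.7 give
$$\frac1h\sum_t\sum_{j=0}^J4^{-j}\,\mathbb Ee_j(t)=O\Big(\sum_{j\ge0}(j+1)^22^{-j/6}\Big)=O(1).\tag{A.8}$$

In round $t$, process the levels $j=J,\dots,0$. Within each cell, match remaining requests to free slots until one of the two runs out.

At level $J$, at most $K$ pairs are matched, with total reduced cost at most $3K4^{-J}\le3$. After level $j$, cell $B$ has $(N_B(t)-|B|)_+$ unmatched requests. So at most $e_j(t)$ pairs are matched at level $j-1$, each with reduced cost at most $12\cdot4^{-j}$. At the end, the unmatched requests and free slots together number $e_0(t)$. Unmatched requests are skipped.

Write $w_i=p_i\nu_i\in[0,1]$. Give a pull of arm $i$, with option $o$, in slot $l$ the *nominal reward*
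$$R_i(p_i,l)=w_i+\pi_l-c_o(l).$$
Every pull after an arm's first has wait at least $p_i$. By monotonicity, the calendar's mean reward $V$ is at least its total nominal reward minus $n$. If arm $i$ makes $m_i$ requests, it follows that
$$V\ge\sum_iw_im_i+h\sum_k\pi_k-3h-12\sum_t\sum_{j=0}^J4^{-j}e_j(t)-n.\tag{A.9}$$

There are at most $2n$ active arms, counting dummies, and each has $m_i\le h/p_i+1$. Idle arms have $\nu_i=0$. Since $w_i\in[0,1]$,
$$\sum_iw_im_i\ge h\sum_i\nu_i-\sum_{i\text{ active}}\Big(\frac h{p_i}+1-m_i\Big)\ge h\sum_i\nu_i-\sum_t\big|N_{[K]}(t)-\mu_{[K]}\big|-2n .$$
Substitute this into (A.9) and take expectations. Equations (A.1) and (A.8), together with Lemma A.7 at $j=0$, give $\mathbb EV\ge h(\mathrm{UB}-C)-3n$. This is (4).

For the long-run claim, concatenate calendars of lengths $1,2,3,\dots$. By round $T$, the startup terms and the unfinished calendar cost $O(n\sqrt T)$.

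Finally, all periods are at most $n$. The numbers of LP variables, windows, test intervals, and candidate offsets are therefore polynomial in $n$ and $h$. This gives the stated running time. □

## B PROOF OF THEOREM 2

Let $P$ be large, and let $\mathcal A$ be the set of primes in $(2P/3,P]$. Put $q=|\mathcal A|$ and $\Pi=\prod_{p\in\mathcal A}p$. By the prime number theorem, $q=\Theta(P/\log P)$, so we may assume $P\le q^2$.

A *site* has $r_p=(p-1)/2$ arms with *threshold* $p$ for each $p\in\mathcal A$. Its total rate is $\mu=\sum_pr_p/p$, and it has $\lceil\mu\rceil\le q$ slots. Note that $r_p/p\in[1/3,1/2]$. Coprime periods also appear as an obstruction in Simchi-Levi et al. (2025). Here we need them to force overflow within a window of polynomial length.

**Lemma B.1 (Overflow in a window).** *Let $H=q^{49}$. Suppose that, on $H$ consecutive rounds, each arm of a site is requested exactly on one residue class modulo its threshold. If $P$ is large, the request count $N(t)$ satisfies*
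$$\sum_t\big(N(t)-\lceil\mu\rceil\big)_+\ge Hq^{1/4}/13 .$$

*Proof.* Extend the requests periodically. Let $X_p(t)$ be the request count for threshold $p$, minus $r_p/p$. It has period $p$ and mean zero, and $1/3\le|X_p|\le P$. Let $Y_p$ be the indicator of $X_p>0$ minus its mean. Put $F=\sum_pX_p=N-\mu$ and $Z=\sum_pY_p$.

For $t$ uniform modulo $\Pi$, the pairs $(X_p,Y_p)$ are independent by the Chinese remainder theorem. Hence
$$\mathbb EF=0,\qquad\mathbb E[FZ]=\sum_p\mathbb E(X_p)_+\ge q/6,\qquad\mathbb EZ^{16}=O(q^8),$$
where the last bound follows from Hoeffding's inequality.

Write $\langle\cdot\rangle$ for the average over the given $H$ rounds. For a function with period $D$ and absolute value at most $A$, this average is within $2AD/H$ of the mean. Expand $F$, $FZ$, and $Z^{16}$ into products of the $X_p$ and $Y_p$, and apply this bound to each product. Each of the three averages is then within $2q^{48}/H\le1$ of its mean.

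Since $|F|\le q^3$ and $|Z|\le q$, splitting at $|Z|=q^{3/4}$ gives
$$FZ\le q^{3/4}|F|+q^{-8}Z^{16}.$$
Therefore $\langle|F|\rangle\ge q^{1/4}/6-O(1)$. Finally, $(N-\lceil\mu\rceil)_+\ge(|F|+F)/2-1$, whose average is at least $q^{1/4}/12-O(1)$. □

*Proof of Theorem 2.* Take $m=q^{52}$ sites. Each has a location $z$, which is the attribute of all its slots.

For (a), place the sites on a grid of spacing $q^{-26}$ in $[0,1]^2$. An arm with threshold $p$ at location $z$ has reward
$$R_i(d,k)=\big(1-\|\gamma_k-z\|^2/4\big)\,\mathbf 1\{d\ge p\},$$
which satisfies (1). For (b), space the sites $1/m$ apart in $[0,1]$ and use $(1-|\gamma_k-z|/4)\mathbf 1\{d\ge p\}$.

In both cases, spreading each arm evenly over its own site's slots shows that $\mathrm{UB}\ge m\mu$. A pull at any other site earns at most $1-1/(4m)$.

Fix any sequence of matchings over $T$ rounds, with $T$ a multiple of $H$. Call a pull *successful* if its wait is at least the arm's threshold $p$. Such a pull *covers* the $p$ rounds ending with it. For one arm these intervals are disjoint. If $U_i$ of the $T$ rounds are uncovered for arm $i$, it has at most $(T-U_i)/p+1$ successful pulls. The total mean reward is thus at most
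$$Tm\mu+n-\frac1{q^2}\sum_iU_i-\frac1{4m}\,\#\{\text{successful pulls at other sites}\}.\tag{B.1}$$

Split time into windows of length $H$, and fix a site and a window. If one of the site's arms has an uncovered round there, this pair contributes at least $q^{-2}$ to the subtracted terms.

Otherwise each arm's covering intervals tile the window. Its successful pulls there form one residue class modulo its threshold. By Lemma B.1, at least $Hq^{1/4}/13$ successful pulls of the site's arms take place at other sites. The contribution is then at least $q^{-11/4}/52$.

The second bound is the smaller, and there are $mT/H$ pairs. So (B.1) is at most $T(m\mu-q^{1/4}/52)+n$ on every path. Since $K\le q^{53}$, we obtain $\mathrm{UB}-\mathrm{OPT}\ge K^{1/212}/52$. □

## C PROOF OF THEOREM 3

Take $m=\lfloor q^{1/4}\rfloor$ sites as in Appendix B, and write $\kappa=\lceil\mu\rceil$. Add to each site $(\kappa-\mu)\Pi$ *filler* arms with threshold $\Pi$, making its total rate exactly $\kappa$.

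For $a\in[m]$, put $w_a=(m+a)/(2m)$. The slots of site $a$ have position weight $w_a$. An arm of that site with threshold $p_i$ has curve $w_a\mathbf 1\{d\ge p_i\}$. Then $\mathrm{UB}\ge\kappa\sum_aw_a^2$.

Fix a purely periodic policy with periods $d_i$. An arm with $d_i<p_i$ earns nothing in the long run, so we remove its pulls. Set $d_i=\infty$ for arms with no pulls. Let $N_a(t)$ count the pulled arms of site $a$. Take $t$ uniform modulo a common multiple of $\Pi$ and all finite periods. Then
$$\mathbb EN_a=\kappa-D_a,\qquad D_a=\sum_{i\text{ in site }a}\Big(\frac1{p_i}-\frac1{d_i}\Big),$$
and every term of $D_a$ is nonnegative.

Write the reward of a pull as $w\gamma=w^2/2+\gamma^2/2-(w-\gamma)^2/2$. The middle terms sum to at most $\kappa\sum_aw_a^2/2$ in every round. Also $w_a\ge1/2$, and distinct weights differ by at least $1/(2m)$. The long-run loss to $\mathrm{UB}$ is therefore at least
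$$\sum_a\Big\{\frac{D_a}8+\frac{\mathbb E(N_a-\kappa)_+}{8m^2}\Big\}.\tag{C.1}$$

**Lemma C.1.** *If $P$ is large and $D_a\le q/(24(P+1))$, then $\mathbb E(N_a-\kappa)_+=\Omega(\sqrt q)$.*

*Proof.* Note that $D_a\le1$. For $p\in\mathcal A$, let $x_p$ be the total rate of the site's arms with $d_i=p$. Let $X_p(t)$ be their pull count minus $x_p$.

A nonfiller arm with $d_i>p_i$ adds at least $1/(p_i(P+1))$ to $D_a$ and at most $2/p_i$ to $\sum_p|x_p-r_p/p|$. This sum is thus at most $2(P+1)D_a\le q/12$. For at least $q/2$ primes we have $x_p\in[1/6,2/3]$, and hence $|X_p(t)|\ge1/6$ for all $t$. The $X_p$ are independent and centered. Symmetrization and Khintchine's inequality give $\mathbb E|\sum_pX_p|=\Omega(\sqrt q)$.

Now condition on $t$ modulo $\Pi$. Arms with periods coprime to $\Pi$ contribute a constant to the conditional mean of $N_a$. Consider the arms whose period shares a factor with $\Pi$ but is not in $\mathcal A$. A nonfiller arm of this kind has $d_i>4P/3$, so $1/d_i\le3(1/p_i-1/d_i)$. Including fillers, these arms have total rate at most $3D_a+1\le4$. Jensen's inequality gives
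$$\mathbb E|N_a-\mathbb EN_a|\ge\mathbb E\Big|\sum_pX_p\Big|-8 .$$
The lemma follows from $\mathbb E(N_a-\kappa)_+\ge\frac12\mathbb E|N_a-\mathbb EN_a|-D_a$. □

Since $m^2\le\sqrt q$ and $q/P=\Theta(1/\log q)$, each term of (C.1) is $\Omega(1/\log q)$. The loss is thus $\Omega(q^{1/4}/\log q)$. As $K=m\kappa=\Theta(q^{5/4})$, this proves Theorem 3. □

## D PROOF OF THEOREM 4

We follow the blockwise analysis of Anonymous (2027), with position weights in place of sample counts. Fix an epoch of length $T$.

**Confidence bounds.** Fix an arm $i$ and a wait $d\le T$. An observation $Y\in[0,1]$ in slot $k$ has conditional mean $\gamma_kf_i(d)$, so its conditional variance is at most $\gamma_k$. Since $e^x\le1+x+x^2$ for $x\le1$, the process
$$\exp\{\theta(X-f_i(d)W)-\theta^2W\}$$
is a supermartingale along the recorded pulls whenever $|\theta|\le1$.

Apply Ville's inequality for all $i$, all $d\le T$, and all $\theta=\pm2^{-a}$ with integer $0\le a<T$. Outside an event of probability at most $2nT^2e^{-\beta}\le1/T$, all these processes stay below $e^\beta$. Call this the good event.

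When $W\ge\beta$, choose $|\theta|$ between $\frac12\sqrt{\beta/W}$ and $\sqrt{\beta/W}$. This gives $|X-f_i(d)W|\le3\sqrt{\beta W}$. Since $f_i$ is nondecreasing, at every block start on the good event,
$$f_i(d)\le U_i(d)\le f_i(d)+\min\{1,6\sqrt{\beta/W}\}.\tag{D.1}$$

**Planning loss.** The optimistic rewards are position-based, so Theorem 1 applies conditionally on the past. Their upper bound is at least $\mathrm{UB}(R)$ on the good event and is always nonnegative. Hence $M$ complete blocks have expected optimistic reward at least
$$Mh\{\mathrm{UB}(R)-C\}-3nM-K .$$

**Estimation loss.** Outside the good event, optimism contributes at most $K$ in expectation. The arms' first pulls contribute at most $n$ per block. All other pulls are recorded and have wait $d\le h$.

Fix $(i,d)$, and let $W_e$ be its recorded weight before block $e$. One block adds at most $h/d$. The blocks with $W_e<h/d$ therefore add at most $2h/d$ in total. In each later block $W_{e+1}\le2W_e$, so
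$$\frac{W_{e+1}-W_e}{\sqrt{W_e}}\le3\big(\sqrt{W_{e+1}}-\sqrt{W_e}\big).$$
A pull in slot $k$ is overestimated by $\gamma_k(U_i(d)-f_i(d))$. By (D.1), the pair $(i,d)$ thus contributes at most $2h/d+18\sqrt{\beta W_{i,d}}$, where $W_{i,d}$ is its final weight.

An arm's recorded waits are disjoint, so $\sum_dd\,W_{i,d}\le T$. Cauchy–Schwarz gives $\sum_d\sqrt{W_{i,d}}\le\sqrt{T(1+\log T)}$. The total estimation loss is therefore $O(n\sqrt T\log(2nT))$.

An unfinished block costs at most $Kh\le nh$. Every prefix of the epoch thus has expected regret $O(n\sqrt T\log(2nT))$ against the rate $\mathrm{UB}(R)-C$. Summing over the geometrically growing epochs proves Theorem 4. □
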